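\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\Linf}{\mathcal{L}}
\newcommand{\Lfin}{\mathcal{L}_\sqcap}

\title{A Short Proof of the Transferability Bound\\ for Convolutional Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convolutional neural network (CNN) for multi-target tracking can be trained on a small window and then run on a much larger area. Owerko, Kanatsoulis, Bondarchuk, Bucci and Ribeiro justify this with a theorem that bounds the cost on the whole plane by the cost on the window, plus two terms caused by padding. We give a short, self-contained proof of their theorem with its stated constants. By stationarity, the root mean squared error of the unwindowed network is the same at every point. We apply the triangle inequality at one point and then average over the window, which reduces the theorem to the overlap of two squares. The same argument divides the additive padding term by four and gives the best possible constant for the increase in root mean squared error.
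\end{abstract}

\section{Introduction}

In multi-target tracking (MTT), the positions of an unknown number of objects are inferred from noisy measurements. Owerko et al.\ \cite{mtt} encode both positions and measurements as images and learn the map between them with a CNN. Their main theorem states that, for stationary signals, a network that is accurate on a finite window remains accurate on the plane.

The difficulty lies at the edge of the window, where the network reads zeros in place of the true input. The obvious approach is to bound the mean square of the resulting perturbation by some $D$, expand the squared error, and apply the Cauchy--Schwarz inequality. If $\Lfin$ is the windowed cost, this gives $\Lfin+D+2\sqrt{\Lfin D}$. The theorem of \cite{mtt}, however, has coefficient $1$ on its square root. Section~\ref{sec:examples} shows that this approach cannot reach the stated bound even with the best value of $D$.

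The closest earlier work is the journal version \cite{journal}, to which \cite{mtt} defers the proof. It states the bound in every dimension and uses the fact that CNNs preserve joint stationarity, an idea that we also use. Its proof appendix was not available to us, so we make no line-by-line comparison, and individual steps may overlap. A one-dimensional variant is announced without proof in \cite{spatial}. The analysis was later adapted to graph neural networks on grids \cite{conflict,scalability}; Theorem~1 of \cite{scalability} bounds a mean square perturbation of the type $D$ above. Propagating a perturbation through Lipschitz layers, and measuring stationary signals in mean square, are standard techniques \cite{mallat,zou}.

In this paper, we average the \emph{root} mean square of the perturbation over the window. This quantity obeys a linear inequality from layer to layer, so its average is bounded by a single area computation. No cross term has to be estimated, and no ergodic theorem, tiling of the plane or auxiliary lemma is needed. The proof is in Section~\ref{sec:proof}, and it does not depend on the examples that follow it.

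\section{Problem Overview}

Let $V$ and $U$ be real, jointly measurable random signals on $\R^2$. In MTT they are the intensity functions of the measurements and of the targets. A CNN with $L$ layers maps an input $x_0$ to $\Phi(x_0)=x_L$ by the recursion
\begin{equation}\label{eq:cnn}
x_l(p)=\sigma_l\big((h_l*x_{l-1})(p)\big),\qquad
(h*x)(p)=\int_{\R^2}h(s)\,x(p-s)\,ds .
\end{equation}
The filters $h_1,\dots,h_L$ are arbitrary but fixed. The paths of $V$ are understood to be locally integrable, so that \eqref{eq:cnn} is defined. This is automatic for bounded signals.

Let $\calC_w=(-w/2,w/2)^2$, and let $\sqcap_w$ be its indicator function. The cost on the plane is
\begin{equation}\label{eq:inf}
\Linf=\E\left[\lim_{w\to\infty}\frac1{w^2}\int_{\calC_w}|\Phi(V)(p)-U(p)|^2\,dp\right].
\end{equation}
Our proof applies equally to the lower limit along the integers, so it does not rely on the existence of this limit. For input and output widths $A\ge B>0$, the windowed cost is
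\begin{equation}\label{eq:win}
\Lfin=\frac1{B^2}\,\E\left[\int_{\calC_B}|\Phi(\sqcap_AV)(p)-U(p)|^2\,dp\right].
\end{equation}

We resolve two misprints of \cite{mtt} as its authors do in \cite{journal}. The normalization in \eqref{eq:inf} is printed there as $1/w$, which would give infinite cost to any nonzero constant error. The symbol $X$ in their theorem denotes the input, so their $\E[X^2]$ is $\E[V(0)^2]$.

\section{Transfer from a Window to the Plane}

We work under the four assumptions of \cite{mtt}. The first concerns the signals.

\begin{assumption}\label{a:stat}
The pair $(U,V)$ is jointly stationary, and both signals are finite at every point.
\end{assumption}

\noindent No uniform bound on the signals is needed. Nonnegative quantities may be infinite, with the convention $0\cdot\infty=0$. The other assumptions concern the network.

\begin{assumption}\label{a:width}
Each $h_l$ is continuous and vanishes outside $[-K/2,K/2]^2$.
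\end{assumption}

\begin{assumption}\label{a:l1}
Each norm $\|h_l\|_1$ is finite.
\end{assumption}

\begin{assumption}\label{a:lip}
Each $\sigma_l$ satisfies $|\sigma_l(a)-\sigma_l(b)|\le|a-b|$ for all $a,b\in\R$.
\end{assumption}

\noindent Every layer commutes with translations, so $(U,\Phi(V))$ is again jointly stationary.\footnote{This standard fact also holds when stationarity is defined by finite-dimensional distributions, as in \cite{journal}. Fix finitely many points $p$. By the strong law of large numbers and Fubini's theorem, for almost every sequence $(s_i)$ of independent uniform points of $[-K/2,K/2]^2$, the sums $\frac{K^2}{n}\sum_{i\le n}h_l(s_i)x_{l-1}(p-s_i)$ converge almost surely to $(h_l*x_{l-1})(p)$. Each sum involves finitely many values of $x_{l-1}$, so joint stationarity passes from $(U,x_{l-1})$ to $(U,x_l)$.}

\begin{theorem}[{\cite[Theorem 1]{mtt}}]\label{thm}
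Suppose that Assumptions \ref{a:stat}--\ref{a:lip} hold, and put
\[
\nu=\sqrt{\E[V(0)^2]},\qquad H=\prod_{l=1}^L\|h_l\|_1,\qquad
C=\frac{H^2}{B^2}\max\big(0,(B+LK)^2-A^2\big).
\]
Then
\begin{equation}\label{eq:main}
\Linf\le\Lfin+\nu^2C+\sqrt{\Lfin\,\nu^2C}.
\end{equation}
\end{theorem}

The idea of the proof is that the network reads its input only at displacements of at most $LK/2$ in each coordinate. Such a displacement moves at most a fraction $\theta$ of the output window outside the input window, where
\[
\theta=1-(1-t)^2,\qquad t=\frac{B+LK-A}{2B}\ \text{ clipped to }[0,1].
\]
We show that the root mean squared error increases at most in proportion to this fraction:
\begin{equation}\label{eq:rms}
\sqrt{\Linf}\le\sqrt{\Lfin}+\nu H\theta .
\end{equation}
Squaring then gives the theorem.

\section{Proposed Proof}\label{sec:proof}

Write $\|\xi\|=\sqrt{\E[\xi^2]}$ for a random variable $\xi$, and $\langle f\rangle=B^{-2}\int_{\calC_B}f$ for the average of a function over the output window. Besides Fatou's lemma and Tonelli's theorem, we use $\langle f\rangle\le\langle f^2\rangle^{1/2}$ and Minkowski's inequality $\|\int\xi_s\,ds\|\le\int\|\xi_s\|\,ds$ for jointly measurable $\xi_s\ge0$.

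\begin{proof}[Proof of Theorem \ref{thm}]
Let $x_l$ and $\tilde x_l$ be the layers \eqref{eq:cnn} with inputs $V$ and $\sqcap_AV$, and set $\delta_l(p)=\|x_l(p)-\tilde x_l(p)\|$.

\medskip\noindent\emph{Step 1: compare at one point, then average.}
By stationarity, $m=\|x_L(p)-U(p)\|$ does not depend on $p$. Every spatial average in \eqref{eq:inf} therefore has expectation $m^2$, and Fatou's lemma gives $\Linf\le m^2$. Averaging the triangle inequality $m\le\|\tilde x_L(p)-U(p)\|+\delta_L(p)$ over $p\in\calC_B$, and using $\langle f\rangle\le\langle f^2\rangle^{1/2}$ on the first term, we obtain
\begin{equation}\label{eq:step1}
\sqrt{\Linf}\le\sqrt{\Lfin}+\langle\delta_L\rangle .
\end{equation}

\noindent\emph{Step 2: bound the average by an area.}
Assumption \ref{a:lip} gives $|x_l-\tilde x_l|\le|h_l|*|x_{l-1}-\tilde x_{l-1}|$, so $\delta_l\le|h_l|*\delta_{l-1}$ by Minkowski's inequality. Thus $\delta_L\le g*\delta_0$, where $g=|h_L|*\dots*|h_1|$ has integral $H$ and vanishes outside $[-LK/2,LK/2]^2$. Since $\delta_0=\nu(1-\sqcap_A)$, Tonelli's theorem gives
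\begin{equation}\label{eq:step2}
\langle\delta_L\rangle\le\nu\int g(s)\,
\frac{\operatorname{area}\big((\calC_B-s)\setminus\calC_A\big)}{B^2}\,ds .
\end{equation}
Let $s\in[-LK/2,LK/2]^2$. In each coordinate, $\calC_B-s$ can protrude from $\calC_A$ at only one end, because $A\ge B$, and if it does, then by at most $(B+LK-A)/2$. The two squares therefore overlap in a length of at least $(1-t)B$ in each coordinate. Hence the fraction in \eqref{eq:step2} is at most $\theta$, and $\langle\delta_L\rangle\le\nu H\theta$. With \eqref{eq:step1}, this proves \eqref{eq:rms}.

\medskip\noindent\emph{Step 3: square.}
Since $4t(1-t)\le1$ and $t^3\le t$,
\begin{equation}\label{eq:poly}
\theta^2=t\,\big[4t(1-t)+t^3\big]\le t(1+t).
\end{equation}
If $t>0$, then $B+LK\ge A+2tB$, and $A\ge B$ gives $C\ge4H^2t(1+t)$. This last inequality is trivial for $t=0$. Hence $H\theta\le\frac12\sqrt C$, and squaring \eqref{eq:rms} yields
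\[
\Linf\le\Lfin+\tfrac14\nu^2C+\sqrt{\Lfin\,\nu^2C},
\]
which implies \eqref{eq:main}.
\end{proof}

\section{Examples and Other Dimensions}\label{sec:examples}

\paragraph{The constant $\theta$ is optimal.}
Fix $A\ge B>0$, $K>0$ and $L$. Take $V\equiv1$ and $U\equiv-M$ with $M>0$, and let every $\sigma_l$ be the identity. Choose continuous filters $h_l\ge0$ of integral $1$, supported in $[K/2-\varepsilon,K/2]^2$. Then $\nu=H=1$. With $f=g*\sqcap_A$, which takes values in $[0,1]$, the costs are
\[
\Linf=(M+1)^2,\qquad \Lfin=\langle(M+f)^2\rangle .
\]
As $M\to\infty$, the difference $\sqrt{\Linf}-\sqrt{\Lfin}$ tends to $1-\langle f\rangle$, which is the integral in \eqref{eq:step2}. As $\varepsilon\to0$, the kernel $g$ concentrates at $(LK/2,LK/2)$. The fraction in \eqref{eq:step2} is continuous in $s$ and equals $\theta$ at that point. So no smaller number can replace $\theta$ in \eqref{eq:rms}.

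\paragraph{The order of averaging matters.}
In the same example, $\delta_L=1-f$ converges almost everywhere to an indicator function as $\varepsilon\to0$. The mean square perturbation $D=\langle\delta_L^2\rangle$ therefore also tends to $\theta$. If $A=B$ and $0<t<1/2$, then $4\theta=8t-4t^2>4t+4t^2=C$. For small $\varepsilon$ and large $M$, the quantity $\Lfin+D+2\sqrt{\Lfin D}$ thus exceeds the right side of \eqref{eq:main}. Step~1 avoids this loss because it involves $\langle\delta_L\rangle$ in place of $\langle\delta_L^2\rangle^{1/2}$.

\paragraph{Dimensions $d\ge2$.}
The journal version \cite{journal} states \eqref{eq:main} on $\R^d$, with costs normalized by volume and $C=H^2B^{-d}\max(0,(B+LK)^d-A^d)$. Steps 1 and 2 give \eqref{eq:rms} in every dimension, with $\theta=1-(1-t)^d$. Put $\tau=1-(1-t)^{d/2}$, so that $\theta=1-(1-\tau)^2$. For $d\ge2$, the convexity of $y^{d/2}$ and the identity $\frac13(1+2t)+\frac23(1-t)=1$ give $(1+2t)^{d/2}\ge1+2\tau$. Using $A\ge B$, and then \eqref{eq:poly} with $\tau$ in place of $t$, we get
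\[
C\ge H^2\big((1+2t)^d-1\big)\ge4H^2\tau(1+\tau)\ge4H^2\theta^2 .
\]
So \eqref{eq:main} holds for all $d\ge2$.

\paragraph{Dimension one.}
For $d=1$, inequality \eqref{eq:rms} holds with $\theta=t$, but \eqref{eq:main} can fail. Take $A=B=L=1$, $K=3$, $V\equiv1$, $U\equiv-10$, the identity as nonlinearity, and a continuous filter $h_1\ge0$ of integral $1$ supported in $[1,3/2]$. The windowed output vanishes on $(-1/2,1/2)$, so $\Lfin=100$ and $C=3$, while $\Linf=121>103+\sqrt{300}$. The statement in the arXiv version of \cite{journal} therefore needs the restriction $d\ge2$. The planar theorem of \cite{mtt} is unaffected.

\section{Conclusions}

We proved the transferability theorem of \cite{mtt}, under its original assumptions and with its stated constants, from a pointwise triangle inequality and the overlap of two squares. The proof passes through the sharp bound \eqref{eq:rms}. Since $\theta\le2t\le LK/B$, moving from the training window to the plane increases the root mean squared error by at most $\nu HLK/B$, and it causes no increase when $A\ge B+LK$.

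\end{document}
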